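# Bi-Level Fair Bandits: The Minimax Regret Scales with the Number of Groups, Not Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Fairness, introduced by Pokhriyal, Jain, Ghalme, Dhamal and Gujar, asks a bandit algorithm to give each of $m$ groups a minimum share of the pulls and to divide each group's pulls among its arms by merit. With $n$ arms and $T$ rounds, their algorithm BF-UCB has reward regret and fairness regret $\widetilde O(\sqrt{nT})$. We show that the number of arms can be removed from the reward regret without weakening fairness. Under the same assumptions, our anytime algorithm BF-RG meets every group quota in every round, has fairness regret $O(\sqrt{nT})$, and has reward regret $O(\sqrt{mT})$. Neither bound involves gaps or logarithms of $n$ or $T$, and we give matching lower bounds for both. We also determine the worst-case effect of the merit function. If merits vary by a factor of at most $\kappa$ and group $g$ has $k_g$ arms, the minimax reward regret is $\Theta\big(\sqrt{T\sum_g\min\{k_g,\kappa\}}\big)$, provided the total quota is bounded away from one.

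## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly chooses among arms with unknown reward distributions. When the arms are workers, sellers or borrowers, each pull is also an opportunity for someone, and a learner that only maximizes reward gives nearly all opportunities to one arm.

Pokhriyal et al. [13] address this with two requirements. Each group of arms must receive a prescribed fraction of the pulls at all times. Within a group, the selection probabilities must approach proportionality to merit. Their main theorem bounds the reward regret of BF-UCB by $\widetilde O(\sqrt{nT})$, with further terms that depend on the smallest gap between groups.

The model is intended for a few groups that contain very many arms, so the dependence on $n$ matters. It also looks unavoidable. The value of a group is a nonlinear function of all its arm means, and comparing two groups appears to require learning all of them. We prove that this intuition is right about group selection: for a simple merit function, every fair algorithm loses $\Omega(\sqrt{nT/\ln n})$ by selecting the wrong group.

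Nevertheless, the total regret can be made independent of $n$. While merits are uncertain, a small part of the probability within a group cannot yet be attributed to any arm. Our algorithm, Bi-Level Fair Residual Greedy (BF-RG), gives each arm a conservative estimate of its fair share and passes the residual probability to a greedy learner. Over its first $s$ selections, a group then earns its fair value up to a shortfall of $O(\sqrt s)$, however many arms it contains. Groups can therefore be compared by the rewards they actually produce, and their values need never be estimated.

Two difficulties arise. First, the shortfall bound must hold even before most arms have been pulled once. Second, confidence intervals without logarithmic inflation fail on a constant fraction of the arms, so some arms receive more than their fair share. We handle the first with a maximal inequality for running averages, and the second by showing that the overpayments form a random walk with nonpositive drift.

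#### Contributions

Let $\kappa$ be the ratio between the upper and lower bounds on merit, and let $D=\sum_g\min\{k_g,\kappa\}\le\min\{n,\kappa m\}$.

1. BF-RG has reward regret at most $C\sqrt{DT}$ for every $T$, where $C$ is an absolute constant. For large $T$ the bound improves to $C\sqrt{mT}$ (Theorem 6).
2. It meets all feasible group quotas on every sample path and has fairness regret $O(\sqrt{nT})$ (Theorems 1 and 2).
3. Both reward bounds are optimal, and so is the dependence of the fairness bound on $n$ and $T$ (Theorems 7 and 8).
4. The group-selection term in the regret decomposition of [13] cannot be brought below order $\sqrt{nT/\ln n}$ (Theorem 9). Our rate therefore requires a different decomposition.

## 2 Related Work

Joseph et al. [8] studied bandits that never favor a worse arm over a better one. Li et al. [10] and Patil et al. [12] imposed minimum pull rates on individual arms. Wang et al. [17] introduced exposure proportional to merit and proved $\widetilde O(\sqrt{nT})$ bounds on reward and fairness regret. They noted that the reward bound is tight for infinitely steep merit functions. Our results show that such tightness needs a merit ratio that grows with the number of arms. Merit-based exposure has since been studied in restless [16] and combinatorial [14] bandits. The closest work is [13], whose model and regret we adopt. To our knowledge, its bound is the best previously available for that model.

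Several of our tools have precedents. Bayati et al. [3] and Jedor et al. [7] analyze greedy play on a random subsample of arms. We take from [3] the idea of tracking whether an arm's running average ever falls below a threshold. Zhu and Mineiro [18] compete with bounded-density distributions over actions, using a regression oracle. Arora et al. [1] and Cutkosky et al. [6] treat bandit algorithms as the arms of a higher-level index policy. An exploration bonus inversely proportional to the pull count appears in Simchi-Levi et al. [15], and our treatment of an underestimated optimal index follows the analysis of MOSS in [9, Chapter 9]. Quotas are enforced by earliest-deadline-first scheduling [11]. The lower bounds use the change of measure of [2], Assouad's method, and the moment-matching priors of Cai and Low [5].

## 3 Model and Preliminaries

There are $n$ arms, partitioned into a set $G$ of $m$ groups. Group $g$ has $k_g$ arms. Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with unknown mean $\mu_i$. In round $t$ the learner selects a group $g_t$ and pulls one of its arms. We write $\pi_g^t$ for the distribution of that arm given the past, including the learner's earlier random choices, and given $g_t=g$. The pull counts after round $t$ are $N_{i,t}$ and $N_{g,t}$.

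Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $x_+=\max\{x,0\}$ and $\|X\|_4=(\mathbb EX^4)^{1/4}$.

### 3.1 Group Exposure Fairness

**Definition 1.** Let $\beta_g\ge0$ and $\sum_g\beta_g\le1$. An algorithm satisfies *Group Exposure Fairness* (GEF) if $N_{g,t}\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$, on every sample path.

This is the guarantee proved for BF-UCB, except that we do not require $0<\beta_g\le1/m$.

### 3.2 Meritocratic Fairness within Groups

The learner knows a merit function $f$ on $[0,1]$ that satisfies the two assumptions of [13].

**Assumption 1.** $f$ is $L$-Lipschitz for some $L>0$.

**Assumption 2.** $0<\gamma_1\le f\le\gamma_2$.

A function specified only on an interval of feasible means is extended by constants. The fair policy of group $g$ and its value are
$$\pi_g^*(i)=\frac{f(\mu_i)}{\sum_{j\in g}f(\mu_j)},\qquad R_g^*=\sum_{i\in g}\pi_g^*(i)\mu_i .$$
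Dividing $f$ by $\gamma_1$ changes neither. We therefore take $f$ to be $\lambda$-Lipschitz with values in $[1,\kappa]$, where $\lambda=L/\gamma_1$ and $\kappa=\gamma_2/\gamma_1$. Put
$$\Lambda=\lceil\kappa+\lambda\rceil\ge2,\qquad \kappa_g=\min\{k_g,\kappa\},\qquad D=\sum_g\kappa_g .$$
Note that $\pi_g^*(i)\le\kappa_g/k_g$. The *fairness regret* is $\mathrm{FR}(T)=\sum_g\mathrm{FR}_g(T)$, where
$$\mathrm{FR}_g(T)=\mathbb E\sum_{t\le T:\,g_t=g}\|\pi_g^t-\pi_g^*\|_1 .$$

### 3.3 Bi-Level Fairness

**Definition 2 ([13]).** An algorithm satisfies *Bi-Level Fairness* if it satisfies GEF and, for every $g$, the average of $\|\pi_g^t-\pi_g^*\|_1$ over the selections of $g$ tends to zero as $N_{g,T}\to\infty$.

Let $g^*$ be a group of largest value, $R^*=R^*_{g^*}$ and $q_g=\lfloor\beta_gT\rfloor$. The *reward regret* of [13] is
$$\mathfrak R(T)=\sum_gq_gR_g^*+\Big(T-\sum_gq_g\Big)R^*-\sum_i\mathbb E[N_{i,T}]\mu_i .$$
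That paper splits it as
$$\mathfrak R(T)=\underbrace{\sum_g(\mathbb EN_{g,T}-q_g)(R^*-R_g^*)}_{\mathfrak G(T)}+\mathbb E\sum_{t\le T}\sum_{i\in g_t}\big(\pi^*_{g_t}(i)-\pi^t_{g_t}(i)\big)\mu_i \tag{1}$$
and bounds the two terms separately. The second term can be negative, and our algorithm makes use of this.

## 4 BF-RG: Proposed Algorithm

The algorithm does not know $T$. It uses the parameters
$$a=\sqrt{8\ln\Lambda},\qquad s_g=4\Lambda^6k_g,\qquad T_0=4\Lambda^8m\max_gk_g,$$
$$\phi_g(s)=s+\kappa_g\min\{s,s_g\},\qquad B_{g,t}=\sqrt{t/m}+\kappa_g\sqrt{\min\{t,T_0\}/D}.$$
Ties are broken by a fixed order.

### Group Selection Strategy

Each group runs its own copy of the subroutine Residual, which sees only the rewards of that group. Let $S_g(s)$ be the total reward of its first $s$ calls.

> **Algorithm 1: BF-RG.** In round $t=1,2,\dots$:
> 1. *Forced round.* If some groups have $N_{g,t-1}<\beta_gt$, select among them one that minimizes $(N_{g,t-1}+1)/\beta_g$.
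> 2. *Free round.* Otherwise, select a group that maximizes the index $\big(S_g(N_{g,t-1})+B_{g,t}\big)/N_{g,t-1}$. The index is $+\infty$ if $N_{g,t-1}=0$.
> 3. Call Residual for the selected group.

### Arm within Group Selection Strategy

Residual makes three kinds of pulls: probes, merit pulls and greedy pulls. Only probes are used to estimate merits. Let $P_i$ be the number of probes of arm $i$ so far and $\hat\mu_i$ their average reward, with $\hat\mu_i=1/2$ if $P_i=0$.

Greedy pulls use *tickets* $1,2,\dots$. Each ticket names an arm of $g$, drawn independently and uniformly, so several tickets may name the same arm. The *score* of a ticket is the average reward of the pulls made with that ticket, or $1$ if it is unused.

> **Subroutine 2: Residual.** At the $s$-th call for group $g$:
> 1. For $i\in g$, set $w_i=\min\{1,a/\sqrt{P_i}\}$ and
> $$f_i^-=\max\{\tfrac12,\ f(\hat\mu_i)-\lambda w_i\},\qquad f_i^+=f(\hat\mu_i)+\lambda w_i .$$
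> Let $U=\sum_{i\in g}f_i^+$ and $p_i=f_i^-/U$.
> 2. Make exactly one of the following pulls.
>    - *Probe*, with probability $k_g/(2U)$: pull a uniformly random arm of $g$.
>    - *Merit pull* of arm $i$, with probability $(f_i^--\frac12)/U$ for each $i\in g$.
>    - *Greedy pull*, with probability $1-\sum_ip_i$: use the ticket of highest score among the first $K_s=\lceil\sqrt{\phi_g(s)}\rceil$.

Since $\frac12\le f_i^-\le f_i^+$, these are valid probabilities. Arm $i$ is pulled with probability at least $p_i$. It is probed with probability exactly $1/(2U)$, where $k_g\le U\le\Lambda k_g$. No optimization over a confidence region is needed.

## 5 Theoretical Results

We establish, in order:

1. the Bi-Level Fairness guarantees of BF-RG;
2. a regret decomposition based on realized rewards;
3. the regret bound for BF-RG;
4. the lower bounds.

For the analysis, we draw four independent objects for each group in advance:

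- i.i.d. coins that make the choice in step 2;
- an i.i.d. list of (uniform arm, reward) pairs, read by successive probes;
- a ticket table, which gives each ticket its arm and its own reward sequence;
- reward sequences for merit pulls.

This defines $S_g(s)$ for every $s$, regardless of when the calls occur.

When the group is fixed, we write $k=k_g$, $f_i=f(\mu_i)$, $\pi_i^*=\pi_g^*(i)$, $e_i=|\hat\mu_i-\mu_i|$ and $d_i=e_i+w_i$. Direct calculation gives
$$p_i-\pi_i^*=\frac1U\Big[(f_i^--f_i)+\pi_i^*\sum_{j\in g}(f_j-f_j^+)\Big].\tag{2}$$
Since $|f_i^\pm-f_i|\le\lambda d_i$, it follows that
$$|p_i-\pi_i^*|\le\frac\lambda U\Big(d_i+\pi_i^*\sum_{j\in g}d_j\Big).\tag{3}$$

### 5.1 Bi-Level Fairness Guarantees of BF-RG

**Theorem 1.** *BF-RG satisfies GEF.*

*Proof.* Fix $t$ and let $\Phi_u=\sum_g(\lfloor\beta_gt\rfloor-N_{g,u})_+$. Call a round $u\le t$ *busy* if some group has $N_{g,u-1}<\min\{\beta_gu,\lfloor\beta_gt\rfloor\}$. A busy round is forced. The group in question has $(N_{g,u-1}+1)/\beta_g\le t$, and hence so does the selected group. Every busy round therefore lowers $\Phi$ by one.

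Let $t'\le t$ be the last round that is not busy, with $t'=0$ if there is none. Every group has $N_{g,t'}\ge\min\{\beta_gt',\lfloor\beta_gt\rfloor\}$. Thus $\Phi_{t'}\le\sum_g\beta_g(t-t')\le t-t'$, which gives $\Phi_t=0$. ∎

**Theorem 2.** *BF-RG satisfies Bi-Level Fairness almost surely. Moreover, for all $g$ and $T$,*
$$\mathrm{FR}_g(T)\le C\lambda\sqrt{k_g\,\mathbb E[N_{g,T}]\ln\Lambda},\qquad \mathrm{FR}(T)\le C\lambda\sqrt{nT\ln\Lambda}.$$

*Proof.* Since $\pi_g^t(i)\ge p_i$, inequality (3) gives
$$\|\pi_g^t-\pi_g^*\|_1=2\sum_i(\pi_i^*-\pi_g^t(i))_+\le2\sum_i|\pi_i^*-p_i|\le8\lambda\sum_i\frac{d_i}{2U}.\tag{4}$$
Each call probes arm $i$ with conditional probability at least $1/(2\Lambda k)$. Hence $d_i\to0$ almost surely along the calls. Together with (4) and Theorem 1, this proves the first claim.

Let $d_{i,r}$ be the value of $d_i$ after $r$ probes of arm $i$, so that $\|d_{i,r}\|_4\le Ca/\sqrt{r+1}$. Let $P_i(T)$ count the probes of $i$ in the first $T$ rounds. Because $1/(2U)$ is the probability of probing $i$, inequality (4) implies, for every $x>0$,
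$$\frac{\mathrm{FR}_g(T)}{8\lambda}\le\mathbb E\sum_{i\in g}\sum_{r<P_i(T)}d_{i,r}\le x\,\mathbb EN_{g,T}+\sum_{i\in g}\sum_{r\ge0}\mathbb E\big[d_{i,r}\mathbf 1\{d_{i,r}>x\}\big].$$
Each inner sum is at most $C\sum_{r\ge1}\min\{a/\sqrt r,\ a^4/(r^2x^3)\}$. Splitting at $r=a^2/x^2$ bounds this by $Ca^2/x$. Take $x=a\sqrt{k/\mathbb EN_{g,T}}$; the case $\mathbb EN_{g,T}=0$ is trivial. The bound on $\mathrm{FR}(T)$ follows by Cauchy–Schwarz. ∎

The corresponding high-probability bound in [13] has $\ln(k_gN_{g,T}/\delta)$ in place of $\ln\Lambda$, where $\delta$ is the failure probability.

### 5.2 Regret Decomposition Theorem

Define the *shortfall* of group $g$ and the *undershoot* of the optimal group's index by
$$M_g(s)=\max_{0\le u\le s}\big(uR_g^*-S_g(u)\big),\qquad \Gamma_t=\sup_{s\ge1}\Big(R^*-\frac{S_{g^*}(s)+B_{g^*,t}}s\Big)_+ .$$
Both are nonnegative, and $\Gamma_t$ is nonincreasing in $t$. Both are also one-sided, so a group that earns more than its fair value is not penalized.

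**Theorem 3 (Regret decomposition).**
$$\mathfrak R(T)\le m+\sum_gB_{g,T}+\sum_g\mathbb EM_g(q_g+1)+\sum_{t\le T}\mathbb E\Gamma_t .$$

*Proof.* Write $N_g=N_{g,T}$. Then $\mathfrak R(T)=\mathbb E\sum_gX_g$, where
$$X_g=q_gR_g^*+(N_g-q_g)R^*-S_g(N_g).$$
If $N_g=0$, then $q_g=0$ by Theorem 1, and $X_g=0$. Otherwise, let $\tau\le T$ be the last round in which $g$ is selected.

Suppose round $\tau$ is forced. Then $N_g<\beta_gT+1$, so $N_g\le q_g+1$. Hence
$$X_g\le 1+N_gR_g^*-S_g(N_g)\le1+M_g(q_g+1).$$

Suppose round $\tau$ is free. The index of $g$ is then at least that of $g^*$, which is at least $R^*-\Gamma_\tau$. Therefore
$$S_g(N_g)\ge(N_g-1)(R^*-\Gamma_\tau)-B_{g,\tau},$$
and this also holds when $N_g=1$. By monotonicity of $\Gamma_t$ and $B_{g,t}$,
$$X_g\le N_gR^*-S_g(N_g)\le1+B_{g,T}+\sum_{t\le T:\,g_t=g}\Gamma_t .$$
Summing over groups and taking expectations proves the claim. ∎

### 5.3 Regret of BF-RG

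The next two lemmas are proved in the appendix.

#### Bounding the shortfall within each group

The greedy pulls earn a level $v$ per pull, at a total cost of at most one unit per ticket. With $K$ tickets, the arm means exceed $v$ by only $O(1/K)$ on average. Since the fair policy has density at most $\kappa_g$ relative to the uniform one, the shortfall is of order $K+s\kappa_g/K$. After $s_g$ calls, the unpaid part of the fair policy has density $O(1)$, and $\kappa_g$ drops out.

**Lemma 4.** *For every $g$ and $s\ge1$, $\ \|M_g(s)\|_4\le C\sqrt{\phi_g(s)}$.*

#### Bounding the undershoot of the optimal group

The fourth moment in Lemma 4 lets us control the supremum in $\Gamma_t$ without a logarithm.

**Lemma 5.** *$\mathbb E\Gamma_t\le C\sqrt{D/t}$ for $t\le T_0$, and $\mathbb E\Gamma_t\le C\sqrt{m/t}$ for $t>T_0$.*

These lemmas give the main result.

**Theorem 6 (Main theorem).** *Under Assumptions 1 and 2, for every instance, every feasible $\beta$ and every $T\ge1$, BF-RG satisfies*
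$$\mathfrak R(T)\le C\Big(\sqrt{mT}+\sqrt{D\min\{T,T_0\}}\Big).$$
*In particular, $\mathfrak R(T)\le C\sqrt{DT}\le C\sqrt{\min\{n,\kappa m\}\,T}$ for all $T$, and $\mathfrak R(T)\le C\sqrt{mT}$ for $T\ge\kappa T_0$.*

*Proof.* If $T<m$, then $\mathfrak R(T)\le T\le\sqrt{mT}$. Suppose $T\ge m$, and let $E=\sqrt{mT}+\sqrt{D\min\{T,T_0\}}$. In Theorem 3 we have $m\le E$ and $\sum_gB_{g,T}=E$. Lemma 5 gives $\sum_t\mathbb E\Gamma_t\le CE$. Finally, $\sum_g(q_g+1)\le2T$ and $\sum_gs_g\le T_0$, so Lemma 4 and Cauchy–Schwarz give
$$\sum_g\mathbb EM_g(q_g+1)\le C\sum_g\Big(\sqrt{q_g+1}+\sqrt{\kappa_g\min\{q_g+1,s_g\}}\Big)\le CE .$$
The special cases follow from $m\le D\le\min\{n,\kappa m\}$. ∎

For example, the experiments of [13] use $f(\mu)=\mu$ with means in $[1/2,1]$. There $\kappa=2$, so the bound is $C\sqrt{mT}$ at every horizon and for any number of arms.

### 5.4 Lower Bounds

These results also hold for algorithms that know $T$. Their proofs are in Appendix A.3.

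**Theorem 7 (Reward regret).** *Fix a partition with $m\ge2$, and suppose $\rho=1-\sum_g\beta_g>0$.*

*(a) For every merit function and every $T\ge m$, each algorithm has $\mathfrak R(T)\ge\rho^2\sqrt{mT}/80$ on some instance.*

*(b) For every $\kappa\ge1$ and $T\ge D$, there is a nondecreasing Lipschitz $f:[0,1]\to[1,\kappa]$ for which each algorithm has $\mathfrak R(T)\ge\rho^2\sqrt{DT}/160$ on some instance.*

Thus, when $\sum_g\beta_g$ is bounded away from one, both forms of Theorem 6 are optimal up to constants, even among algorithms that ignore fairness.

**Theorem 8 (Fairness regret).** *Let $f(\mu)=1+\mu$, and suppose $q_g\ge k_g\ge2$ for all $g$. Each algorithm satisfying GEF has $\mathrm{FR}(T)\ge\frac1{45}\sum_g\sqrt{k_gq_g}$ on some instance.*

For $\beta_g=k_g/(2n)$ and $T\ge2n$, this is $\Omega(\sqrt{nT})$, which matches Theorem 2.

**Theorem 9 (Group selection).** *Let $f(\mu)=1+(\mu-\frac12)_+$. Take two groups of equal size and $\beta=(\frac14,\frac14)$, with $n$ a sufficiently large multiple of four. Suppose an algorithm satisfies GEF and has worst-case fairness regret $o(T)$. Then, for all sufficiently large $T$, some instance has $\mathfrak G(T)\ge c\sqrt{nT/\ln n}$.*

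In the same setting, BF-RG has $\mathfrak R(T)\le C\sqrt T$. For large $n$, any such fair algorithm that attains the minimax rate must therefore offset the first term of (1) by the second.

## 6 Conclusion

For a fixed merit function, the minimax reward regret under Bi-Level Fairness has the order of an ordinary bandit with one arm per group. BF-RG attains this rate together with exact group quotas and the optimal order of fairness regret. Our results are theoretical, and we have not optimized the constants or the threshold $T_0$. We leave open the sharp dependence on $\beta$ as the total quota approaches one, and whether the factor $\sqrt{\ln\Lambda}$ in Theorem 2 can be removed.

## A Missing Proofs

We use three standard maximal inequalities. For martingale differences $\zeta_i$, the inequalities of Burkholder [4] and Minkowski give
$$\Big\|\max_l\Big|\sum_{i\le l}\zeta_i\Big|\Big\|_4\le C\Big(\sum_i\|\zeta_i\|_4^2\Big)^{1/2}.\tag{5}$$
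The running averages $\bar X_r$ of i.i.d. variables in $[0,1]$ with mean $\mu$ form a reverse martingale. Doob's $L^4$ inequality gives
$$\Big\|\sup_{r'\ge r}|\bar X_{r'}-\mu|\Big\|_4\le C/\sqrt r.\tag{6}$$
Doob's weak inequality, applied to $1-\bar X_r$, gives for $0\le\theta<\mu$
$$\mathbb P\Big(\inf_{r\ge1}\bar X_r\ge\theta\Big)\ge1-\frac{1-\mu}{1-\theta}\ge\mu-\theta.\tag{7}$$

### A.1 Bounding the Shortfall

Fix a group and number its arms so that $\mu_1\le\dots\le\mu_k$. Let $p_{u,i}$ be the value of $p_i$ at call $u$. For ticket $l$, let $V_l$ be the infimum of the running averages of its entire reward sequence. Define
$$v_u=\max_{l\le K_u}V_l,\qquad h(v)=\frac1k\sum_i(\mu_i-v)_+,\qquad Z_u=\max_{0\le l\le k}\sum_{i\le l}(p_{u,i}-\pi_i^*).$$
The sequence $v_u$ is nondecreasing and depends only on the ticket table. The process $(p_u)$ depends only on the coins and the probe list, so it is independent of $(v_u)$.

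**Lemma 10.** $\|h(v_u)\|_4\le C/K_u$.

*Proof.* The function $h$ is continuous and nonincreasing, with $h(1)=0$. Given $0<x<h(0)$, choose $\theta$ with $h(\theta)=x$. By (7), each ticket independently has $V_l\ge\theta$ with probability at least $x$. Hence
$$\mathbb P(h(v_u)>x)\le\mathbb P(v_u<\theta)\le e^{-K_ux}.$$
For $x\ge h(0)$ the probability is zero. Integrating the tail proves the claim. ∎

**Lemma 11.** *For $u>s_g$ and every $i$, $\ \|p_{u,i}-\pi_i^*\|_4\le C/k$.*

*Proof.* Let $r=\Lambda^5$. The number of probes of any arm $j$ in the first $s_g$ calls stochastically dominates a binomial variable with mean $s_g/(2\Lambda k)=2r$. By Chernoff's bound, it is below $r$ with probability at most $e^{-r/4}$. Using $d_j\le2$ and (6), at call $u$ we have
$$\|d_j\|_4\le2e^{-r/16}+(C+a)/\sqrt r\le C\Lambda^{-2}.$$
Now (3) gives $k\|p_{u,i}-\pi_i^*\|_4\le\lambda(1+\kappa)\,C\Lambda^{-2}\le C$. ∎

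**Lemma 12.** $\big\|\sum_{u\le s}Z_u\big\|_4\le C\sqrt s$.

*Proof.* Let $Z^{(j)}$ be the value of $Z$ computed from the first $j$ entries of the probe list. For these data, put
$$\xi_i=\max\{\lambda(e_i-w_i),-\tfrac12\}.$$
Since $f_i\ge1$, both $f_i^--f_i$ and $f_i-f_i^+$ are at most $\xi_i$. By (2),
$$Z^{(j)}\le\frac2k\max_{0\le l\le k}\sum_{i\le l}\xi_i.\tag{8}$$

Condition on the counts $(P_i)$ among these $j$ entries. The errors $e_i$ are then independent. We construct independent centered variables $\zeta_i\ge\xi_i$.

If $w_i=1$, then $\xi_i\le0$, and we take $\zeta_i=0$. Otherwise $w_i=a/\sqrt{P_i}$, and Hoeffding's inequality gives
$$\mathbb P(e_i>w_i+x)\le2e^{-2a^2}e^{-2P_ix^2}\qquad(x\ge0).$$
Integrating against $4x^3$ shows that $y_i=\lambda(e_i-w_i)_+$ satisfies
$$\|y_i\|_4\le\lambda e^{-a^2/2}/\sqrt{P_i}=\lambda\Lambda^{-4}/\sqrt{P_i}.$$
The event $\mathcal E_i=\{e_i\le w_i/2\}$ has probability at least $1-2\Lambda^{-4}\ge\frac12$. On it, $\xi_i\le-\frac12\min\{\lambda w_i,1\}$. Also,
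$$\alpha_i:=\frac{\mathbb Ey_i}{\mathbb P(\mathcal E_i)}\le\frac{2\lambda\Lambda^{-4}}{\sqrt{P_i}}\le\tfrac12\min\{\lambda w_i,1\},$$
because $a\ge1$, $\lambda\le\Lambda$ and $\Lambda\ge2$. Thus $\zeta_i=y_i-\alpha_i\mathbf 1_{\mathcal E_i}$ is centered, dominates $\xi_i$, and has $\|\zeta_i\|_4\le3\Lambda^{-3}/\sqrt{P_i}$.

By (5), (8) and Cauchy–Schwarz,
$$\mathbb E\big[(Z^{(j)})^4\mid(P_i)\big]\le\frac{C}{\Lambda^{12}k^4}\Big(\sum_i\frac1{P_i+1}\Big)^2\le\frac C{\Lambda^{12}k^3}\sum_i\frac1{(P_i+1)(P_i+2)} .$$
Each $P_i$ is binomial with parameters $j$ and $1/k$. Each summand therefore has expectation at most $k^2/((j+1)(j+2))$. Hence, unconditionally,
$$\|Z^{(j)}\|_4\le C\Lambda^{-3}/\sqrt{j+1}.$$

Let $H_j$ be the number of calls that begin with exactly $j$ probes completed. Given the probe list, $H_j$ is geometric with parameter at least $1/(2\Lambda)$. Thus $\|H_jZ^{(j)}\|_4\le C\Lambda\|Z^{(j)}\|_4$. The lemma follows from $\sum_{u\le s}Z_u\le\sum_{j<s}H_jZ^{(j)}$ and Minkowski's inequality. ∎

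**Proof of Lemma 4.** Let $Y_u=v_u$ if call $u$ is greedy, and let $Y_u$ be the reward of call $u$ otherwise.

Suppose a ticket is used $r\ge1$ times in the first $s$ calls, for the last time at call $u$. At that call some available ticket has score at least $v_u$, so the chosen ticket does too. Its total reward is therefore at least $(r-1)v_u$. Its $r$ calls contribute at most $rv_u$ to the sum of the $Y$'s. Summing over tickets gives
$$S_g(s)\ge\sum_{u\le s}Y_u-K_s.\tag{9}$$

Let $\bar Y_u$ be the conditional mean of $Y_u$ given the whole ticket table and the first $u-1$ calls. Then $\bar Y_u=\sum_ip_{u,i}\mu_i+(1-\sum_ip_{u,i})v_u$. Consequently,
$$\begin{aligned}
R_g^*-\bar Y_u&=\sum_i(\pi_i^*-p_{u,i})(\mu_i-v_u)\\
&=\sum_i(\pi_i^*-p_{u,i})(\mu_i-v_u)_++\int_0^{v_u}\sum_{i:\,\mu_i\le x}(p_{u,i}-\pi_i^*)\,dx\\
&\le A_u+Z_u,
\end{aligned}$$
where $A_u=\sum_i(\pi_i^*-p_{u,i})_+(\mu_i-v_u)_+$. Combining this with (9) at every time up to $s$ yields
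$$M_g(s)\le K_s+\max_{s'\le s}\Big|\sum_{u\le s'}(Y_u-\bar Y_u)\Big|+\sum_{u\le s}Z_u+\sum_{u\le s}A_u .$$
The first term is at most $2\sqrt{\phi_g(s)}$. The next two have $L^4$ norm at most $C\sqrt s$, by (5) and Lemma 12.

For $u\le s_g$, the bound $\pi_i^*\le\kappa_g/k$ gives $A_u\le\kappa_gh(v_u)$. Lemma 10 and $K_u\ge\sqrt{\kappa_gu}$ then give $\|A_u\|_4\le C\sqrt{\kappa_g/u}$.

For $u>s_g$, condition on $v_u$, which is independent of $p_u$. Minkowski's inequality and Lemmas 11 and 10 give $\|A_u\|_4\le C\|h(v_u)\|_4\le C/\sqrt u$.

Hence $\sum_{u\le s}\|A_u\|_4\le C\sqrt{\phi_g(s)}$, which completes the proof. ∎

### A.2 Bounding the Undershoot

**Proof of Lemma 5.** Write $g=g^*$ and $B=B_{g,t}$. In the sums below, $s$ ranges over $1,2,4,\dots$. Split the supremum defining $\Gamma_t$ into dyadic intervals. Since $(x-B)_+\le\min\{x,x^4/B^3\}$ for $x\ge0$, and $\phi_g(2s)\le2\phi_g(s)$, Lemma 4 gives
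$$\mathbb E\Gamma_t\le\sum_s\frac{\mathbb E(M_g(2s)-B)_+}s\le C\sum_s\min\Big\{\frac{\sqrt{\phi_g(s)}}s,\ \frac{\phi_g(s)^2}{sB^3}\Big\}.\tag{10}$$

Suppose $t\le T_0$. Use $\phi_g(s)\le2\kappa_gs$ and split (10) at $s=B^2/\kappa_g$. Both parts are geometric sums, and their total is at most $C\kappa_g/B\le C\sqrt{D/t}$.

Suppose $t>T_0$. Then $B^2\ge t/m\ge\kappa_g^2s_g$. For $s>B^2$ we have $\phi_g(s)\le2s$, so these terms contribute at most $C/B$. The remaining terms contribute at most
$$\frac C{B^3}\sum_{s\le B^2}\Big(s+\frac{\kappa_g^2\min\{s,s_g\}^2}s\Big)\le\frac{C(B^2+\kappa_g^2s_g)}{B^3}\le\frac CB .$$
Finally, $1/B\le\sqrt{m/t}$. ∎

### A.3 Lower Bounds

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the divergence decomposition [9, Chapter 15]. The latter says that, up to a bounded stopping time, the KL divergence between the histories under two instances equals the sum of the per-arm divergences, weighted by the expected pull counts under the first instance.

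**Proof of Theorem 7.** We divide the groups into $Q\le T$ blocks in total, and set $\eta=\frac\rho{10}\sqrt{Q/T}$. In instance $0$, all arms are Bernoulli$(\frac12)$. In instance $b$, the arms of block $b$ are instead Bernoulli$(\frac12+\eta)$. Let $g(b)$ be the group containing $b$, and let $\omega_b=\sum_{i\in b}\pi^*_{g(b)}(i)$ in instance $b$. We arrange that
$$\omega_b\ge\tfrac12\ \text{ for every } b,\qquad\sum_{b\subseteq g}\omega_b\ge1\ \text{ for every } g.\tag{11}$$

For (a), the blocks are the groups. Then $Q=m$ and $\omega_b=1$.

For (b), divide $g$ into $\lfloor k_g/\lceil k_g/\kappa\rceil\rfloor$ blocks, each of size at least $k_g/\kappa$. This number lies between $\kappa_g/4$ and $\kappa_g$, so $D/4\le Q\le D$. Let $f$ equal $1$ up to $\frac12$, equal $\kappa$ from $\frac12+\eta$ on, and be linear in between. Then
$$\omega_b=\frac{\kappa|b|}{\kappa|b|+k_{g(b)}-|b|}\ge\max\Big\{\frac12,\frac{|b|}{k_{g(b)}}\Big\},$$
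which gives (11).

Let $F=T-\sum_gq_g\ge\rho T$, and let $N_b$ count the pulls in block $b$. The regret on instance $b$ equals
$$\eta\big[\omega_b(F+q_{g(b)})-\mathbb E_bN_b\big].$$
By (11) and $m\ge2$, we have $\sum_b\omega_b\ge\max\{2,Q/2\}$. Therefore
$$\sum_b\big[\omega_b(F+q_{g(b)})-\mathbb E_0N_b\big]\ge F\Big(\sum_b\omega_b-1\Big)\ge\frac{\rho TQ}4 .$$
The Bernoulli divergence $\mathrm{kl}(\frac12,\frac12+\eta)$ is at most $3\eta^2$, so
$$\sum_b(\mathbb E_bN_b-\mathbb E_0N_b)\le T\eta\sum_b\sqrt{\tfrac32\mathbb E_0N_b}\le T\eta\sqrt{\tfrac32QT}\le\frac{\rho TQ}8 .$$
The average regret over the $Q$ instances is thus at least $\eta\rho T/8=\rho^2\sqrt{QT}/80$. ∎

**Proof of Theorem 8.** In each group, form $\lfloor k_g/2\rfloor\ge k_g/3$ disjoint pairs, and set $\eta_g=\frac1{10}\sqrt{k_g/q_g}$. Give each pair an independent uniform sign $\sigma$ and Bernoulli means $\frac12+\sigma\eta_g$ and $\frac12-\sigma\eta_g$. An unpaired arm has mean $\frac12$. The total merit of $g$ is always $3k_g/2$. Flipping one sign therefore moves $\pi_g^*$ by $8\eta_g/(3k_g)$ in $\ell_1$, entirely on that pair.

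Fix $g$ and stop at its $q_g$-th selection, which occurs by round $T$ under GEF. Flipping a sign gives divergence at most $16\eta_g^2$ per pull of its pair. Averaged over the signs and over the pairs of $g$, the total variation distance between the two stopped histories is at most $\sqrt{24\eta_g^2q_g/k_g}\le\frac12$.

Consider any of these $q_g$ selections, and two sign vectors that differ at one pair. By the triangle inequality, the two expected $\ell_1$ errors on that pair sum to at least $\frac{8\eta_g}{3k_g}(1-\mathrm{TV})$. Averaging over signs and summing over pairs, the expected error per selection is at least
$$\frac{k_g}3\cdot\frac12\cdot\frac{8\eta_g}{3k_g}\cdot\frac12=\frac{2\eta_g}9 .$$
The average of $\mathrm{FR}_g(T)$ over the signs is therefore at least $\sqrt{k_gq_g}/45$. Summing over $g$ proves the claim. ∎

**Proof of Theorem 9.** We use Lemma 1 of [5], together with Bernstein's approximation bound quoted there. For each even $J\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $J$ and satisfy $\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c/J$.

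Write $n=4k$, and let $J$ be the least even integer with $2^J\ge8k$. Put $r=\lceil T/k\rceil$ and $\delta=\sqrt{J/(16er)}$, so that $\delta\to0$ as $T\to\infty$. Group 1 has $k$ arms with reward zero and $k$ *active* Bernoulli arms with means $\frac12+\delta z_i$. Under hypothesis $j\in\{0,1\}$, the $z_i$ are i.i.d. from $\nu_j$.

*The hypotheses have different best groups.* Expanding the ratio that defines $R_1^*$ gives
$$R_1^*=\frac14+\frac\delta k\sum_i\psi(z_i)+O(\delta^2),\qquad\psi(z)=\frac z2+\frac{z_+}8 .$$
By symmetry, $\psi_j:=\int\psi\,d\nu_j=\frac1{16}\int|z|\,d\nu_j$. Thus $\psi_1-\psi_0\ge4c_0/J$ for an absolute constant $c_0>0$. Give every arm of group 2 the deterministic reward $\frac14+\delta(\psi_0+\psi_1)/2$.

For large $k$, Chebyshev's inequality puts $\frac1k\sum_i\psi(z_i)$ within $c_0/J$ of its mean with probability at least $7/8$. On that event, for large $T$, the two group values differ by at least $\Delta=c_0\delta/(2J)$. Group 1 is the better group under hypothesis 1 and the worse group under hypothesis 0.

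*The hypotheses are hard to distinguish.* Encode the first $r$ rewards of an active arm as $x\in\{\pm1\}^r$. Given $z$, their density relative to the uniform law is
$$\prod_l(1+2\delta zx_l)=\sum_{S\subseteq[r]}(2\delta z)^{|S|}\prod_{l\in S}x_l .$$
By orthogonality and moment matching, the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{l>J}\binom rl(4\delta^2)^l\le4\sum_{l>J}4^{-l}=\tfrac43\,4^{-J}.$$
Their total variation distance is thus at most $2^{-J}$. For all active arms together, it is at most $1/8$.

Each active arm has $\pi_1^*(i)\le3/(4k)$. Its pull count is therefore at most $3T/(4k)$, plus $\sum_t\|\pi^t_{g_t}-\pi^*_{g_t}\|_1$, plus a martingale of variance at most $T$. By the fairness assumption, with probability $1-o(1)$ no active arm is pulled more than $r$ times. On that event, the run is determined by the rewards just considered and the algorithm's own randomness. Hence
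$$\mathbb P_0(N_{1,T}\ge T/2)+\mathbb P_1(N_{1,T}<T/2)\ge\tfrac78-o(1),$$
where $N_{1,T}$ counts the selections of group 1.

Subtract the two Chebyshev failure probabilities. Under one of the hypotheses, with probability at least $1/4$, a group that is worse by at least $\Delta$ is selected at least $T/2$ times. By GEF, $N_{g,T}-q_g\ge0$ on every sample path. The average of $\mathfrak G(T)$ under that hypothesis is therefore at least
$$\frac14\cdot\frac T4\cdot\Delta\ge c\sqrt{kT/J}\ge c\sqrt{nT/\ln n}.\qquad∎$$
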